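# A short proof of the learning rates for regularization networks with indefinite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares regression with a quadratic penalty on the coefficients is well defined for kernels that are neither symmetric nor positive semi-definite. Wu (2013) established capacity independent rates for this algorithm in a reproducing kernel Hilbert space and in $L^2$. We give a short elementary proof of all these rates under the same assumptions. The estimator and its residual solve a pair of linear equations, and the objective function bounds both of them. Replacing the empirical coefficients of the equations by their means decouples them into scalar $2\times2$ systems, and a variance computation completes the proof. No random operator is inverted.

**Keywords:** Indefinite kernel; Coefficient regularization; Least squares regression; Normal equations; Learning rates

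## 1. Introduction

Many similarity measures used in data analysis fail to be positive semi-definite, and some are not even symmetric. Coefficient regularization accommodates them, because it penalizes the coefficients of a kernel expansion and needs no norm generated by the kernel. Error analysis for such kernels was carried out in [11] for the $\ell^1$ penalty and in [8] for the $\ell^2$ penalty. Wu [10] improved the rates of [8] under a boundedness assumption on the singular functions of the kernel, and added convergence in a norm stronger than the uniform norm. Guo and Shi [4] later obtained optimal rates by a refined operator analysis. Their approach was extended to distribution regression in [5].

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$ with $M^2=\mathbb E[y^2]<\infty$. As in [10], the marginal $\rho_X$ is non-degenerate, meaning that nonempty open sets have positive measure. We wish to estimate $f_\rho(x)=\mathbb E(y|x)$ from independent observations $z_i=(x_i,y_i)$, $i=1,\dots,m$, with law $\rho$. Given a continuous kernel $K:X\times X\to\mathbb R$ and $\lambda>0$, the estimator is $f_{\mathbf z}=\sum_j\alpha_jK(\cdot,x_j)$, where $\alpha\in\mathbb R^m$ minimizes

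$$
\frac1m\sum_{i=1}^m\Big(y_i-\sum_{j=1}^m\alpha_jK(x_i,x_j)\Big)^2+\lambda m\sum_{j=1}^m\alpha_j^2. \tag{1.1}
$$

Our purpose is to simplify the proof of the main results of [10], its Theorems 5.4 and 5.6. They appear below as Theorems 5.2 and 5.3. The difficulty in [10] is that $f_{\mathbf z}$ is expressed through the inverse of a random operator which is not self-adjoint. That inverse has to be constructed, bounded in two ways, and expanded around its population version. We avoid it by leaving the unknown solution inside the error term and bounding it by comparison with $\alpha=0$ in (1.1).

Several ingredients have precedents. The assumptions and the space $\mathcal H_0$ come from [10]. The factorization of $K$ through two feature maps is implicit there; see also [4,9]. Treating the residual as a second unknown is the classical augmented system of least squares [1]. For positive semi-definite kernels, De Vito et al. [3] combine the population resolvent with an a priori bound on the empirical solution, and theirs is the closest argument we know. The approximation error is estimated as in [7]. What we add is the observation that, for an indefinite kernel, the objective (1.1) controls exactly the two vectors on which the sampling errors act.

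Section 2 introduces coordinates, Section 3 contains the variance computation, and Section 4 derives the two equations. The rates follow in Sections 5.1–5.3. Section 5.4 is a supplement, not needed for these results, which obtains faster rates from the same equations. Section 6 compares the proofs.

## 2. Factorization of indefinite kernels

The integral operator $L_Kf=\int_XK(\cdot,t)f(t)\,d\rho_X(t)$ is Hilbert–Schmidt on $L^2_{\rho_X}$. Its singular value decomposition provides finitely or countably many numbers $\sigma_k>0$ and orthonormal systems $\{\phi_k\}$, $\{\psi_k\}$ such that

$$
K(x,t)=\sum_k\sigma_k\phi_k(x)\psi_k(t)\quad\text{in }L^2(\rho_X\otimes\rho_X). \tag{2.1}
$$

The functions $\phi_k=\sigma_k^{-1}L_K\psi_k$ and $\psi_k=\sigma_k^{-1}L_K^*\phi_k$ are continuous. Put

$$
\Phi(x)=\big(\sqrt{\sigma_k}\,\phi_k(x)\big)_k,\qquad \Psi(x)=\big(\sqrt{\sigma_k}\,\psi_k(x)\big)_k,\qquad \Sigma=\operatorname{diag}(\sigma_k).
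$$

Norms and inner products of sequences are those of $\ell^2$, and $\|(w,v)\|^2=\|w\|^2+\|v\|^2$. In this notation the kernel assumption of [10] reads as follows.

**Assumption 1.** There is $\kappa<\infty$ such that $\|\Phi(x)\|\le\kappa$ and $\|\Psi(x)\|\le\kappa$ for all $x\in X$.

It is in force from now on.

**Lemma 2.1.** *For all $x,t\in X$ we have $K(x,t)=\langle\Phi(x),\Psi(t)\rangle$.*

**Proof.** By the Cauchy–Schwarz inequality, the series in (2.1) converges uniformly in either variable when the other is fixed. Its sum is therefore separately continuous, and it equals $K$ almost everywhere. By Fubini's theorem, continuity in $t$ and non-degeneracy, for almost every $x$ equality holds for all $t$. Continuity in $x$ and non-degeneracy extend this to every $x$. $\square$

The space $\mathcal H_0$ consists of the functions $f=\langle w,\Phi(\cdot)\rangle$, $w\in\ell^2$, with norm $\|f\|_0=\|w\|$. Its reproducing kernel is $K_0(x,t)=\langle\Phi(x),\Phi(t)\rangle$, and $\|f\|_\infty\le\kappa\|f\|_0$. For $f=\sum_kc_k\phi_k$,

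$$
\|f\|_{L^2_{\rho_X}}^2=\sum_kc_k^2,\qquad \|f\|_0^2=\sum_k\frac{c_k^2}{\sigma_k}. \tag{2.2}
$$

## 3. Approximation of second moments

Define the sample means

$$
A=\frac1m\sum_i\Phi(x_i)\otimes\Phi(x_i),\qquad B=\frac1m\sum_i\Psi(x_i)\otimes\Psi(x_i),
$$

$$
b=\frac1m\sum_iy_i\Phi(x_i),\qquad M_{\mathbf z}^2=\frac1m\sum_iy_i^2.
$$

Orthonormality gives $\mathbb EA=\mathbb EB=\Sigma$. In particular $\sigma_k\le\|\Sigma\|_{HS}\le\kappa^2$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Let $\bar b=\mathbb Eb$ and

$$
\beta=\|b-\bar b\|,\qquad \delta=\max\{\|A-\Sigma\|_{HS},\|B-\Sigma\|_{HS}\}.
$$

**Lemma 3.1.** *The deviations satisfy*

$$
\mathbb E[\beta^2]\le\frac{\kappa^2M^2}{m},\qquad \mathbb E[\delta^2]\le\frac{8\kappa^4}{m},\qquad \mathbb E[\delta^2M_{\mathbf z}^2]\le\frac{8\kappa^4M^2}{m}.
$$

**Proof.** Independence gives $\mathbb E[\beta^2]\le m^{-1}\mathbb E\|y\Phi(x)\|^2$, which yields the first bound.

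The operators $\xi_i=\Phi(x_i)\otimes\Phi(x_i)-\Sigma$ are independent and centered, with $\|\xi_i\|_{HS}\le2\kappa^2$. Fix an index $n$. If $i\ne j$, then one of $i,j$ differs from $n$, so $\mathbb E[\langle\xi_i,\xi_j\rangle_{HS}\mid z_n]=0$. Hence $\mathbb E[\|A-\Sigma\|_{HS}^2\mid z_n]\le4\kappa^4/m$. The same holds for $B$, and so $\mathbb E[\delta^2\mid z_n]\le8\kappa^4/m$. Taking expectations gives the second bound. Multiplying first by $y_n^2$ and averaging over $n$ gives the third. $\square$

## 4. Two equations for $f_{\mathbf z}$

Write $\mu=\sqrt\lambda$. We encode the estimator and its residual by the vectors

$$
w=\sum_j\alpha_j\Psi(x_j),\qquad v=\frac1{m\mu}\sum_i\big(y_i-f_{\mathbf z}(x_i)\big)\Phi(x_i).
$$

By Lemma 2.1, $f_{\mathbf z}=\langle w,\Phi(\cdot)\rangle\in\mathcal H_0$.

**Lemma 4.1.** *For every sample,*

$$
Aw+\mu v=b,\qquad \mu w-Bv=0,\qquad \|(w,v)\|\le\frac{\kappa M_{\mathbf z}}{\mu}.
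$$

**Proof.** The first equation restates the definition of $v$. Differentiating (1.1) in $\alpha_j$ gives

$$
\lambda m\alpha_j=\frac1m\sum_i\big(y_i-f_{\mathbf z}(x_i)\big)K(x_i,x_j)=\mu\langle v,\Psi(x_j)\rangle.
$$

Multiplying by $\Psi(x_j)/(m\mu)$ and summing over $j$ gives the second equation. By the Cauchy–Schwarz inequality,

$$
\lambda\|v\|^2+\lambda\|w\|^2\le\kappa^2\Big[\frac1m\sum_i\big(y_i-f_{\mathbf z}(x_i)\big)^2+\lambda m\sum_j\alpha_j^2\Big].
$$

The bracket is the minimum of (1.1), so it is at most the value $M_{\mathbf z}^2$ taken at $\alpha=0$. $\square$

Now replace $A$, $B$ and $b$ in the two equations by their means, and call the resulting defects $p$ and $q$:

$$
\Sigma w+\mu v=\bar b+p,\qquad \mu w-\Sigma v=q. \tag{4.1}
$$

By Lemma 4.1,

$$
p=(b-\bar b)-(A-\Sigma)w,\qquad q=(B-\Sigma)v. \tag{4.2}
$$

Thus $D=\|(p,q)\|$ satisfies

$$
D\le\beta+\delta\|(w,v)\|\le\beta+\frac{\kappa\,\delta M_{\mathbf z}}{\mu}, \tag{4.3}
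$$

and Lemma 3.1 gives

$$
\big(\mathbb E[D^2]\big)^{1/2}\le\frac{(1+3\kappa^2)\kappa M}{\sqrt{m\lambda}}\qquad(0<\lambda\le1). \tag{4.4}
$$

## 5. Convergence analysis

### 5.1. Preliminaries

The regularity condition of [10] is $f_\rho\in L_{K_0}^r(L^2_{\rho_X})$. Since $L_{K_0}=\sum_k\sigma_k\phi_k\otimes\phi_k$, it has the following form.

**Assumption 2.** There are $r>0$ and $g\in\ell^2$ such that $f_\rho=\sum_k\sigma_k^rg_k\phi_k$.

Below, $0<\lambda\le1$, and $C$ denotes constants depending only on $\kappa$, $M$, $r$ and $\|g\|$. We write $\lambda\sim m^{-\gamma}$ when $\lambda m^\gamma$ stays between two positive constants.

**Lemma 5.1.** *Under Assumptions 1 and 2, for every sample,*

$$
\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}\le C\lambda^{\min\{r/2,\,1\}}+\lambda^{-1/4}D, \tag{5.1}
$$

*and, when $r\ge\frac12$,*

$$
\|f_{\mathbf z}-f_\rho\|_0\le C\lambda^{\min\{(2r-1)/4,\,1\}}+\lambda^{-1/2}D. \tag{5.2}
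$$

**Proof.** Put $h_k=(\sigma_k^2+\lambda)^{1/2}$, so that $h_k\ge\max\{\sigma_k,\mu\}$. Eliminating $v_k$ from (4.1) gives

$$
h_k^2w_k=\sigma_k\bar b_k+\sigma_kp_k+\mu q_k.
$$

Here $\bar b_k=\sqrt{\sigma_k}\,\mathbb E[f_\rho(x)\phi_k(x)]=\sigma_k^{r+1/2}g_k$, and $|\sigma_kp_k+\mu q_k|\le h_k(p_k^2+q_k^2)^{1/2}$. Hence the coefficients $c_k=\sqrt{\sigma_k}\,w_k-\sigma_k^rg_k$ of $f_{\mathbf z}-f_\rho$ satisfy

$$
|c_k|\le\frac{\lambda\sigma_k^r}{h_k^2}|g_k|+\frac{\sqrt{\sigma_k}}{h_k}\big(p_k^2+q_k^2\big)^{1/2}. \tag{5.3}
$$

The quantity $\lambda\sigma_k^a/h_k^2$ is at most $\lambda^{a/2}$ for $0\le a\le2$, and at most $\kappa^{2a-4}\lambda$ for $a>2$. Now apply (2.2) and the triangle inequality. Taking $a=r$ and using $\sqrt{\sigma_k}/h_k\le\lambda^{-1/4}$ gives (5.1). Taking $a=r-\frac12$ and using $1/h_k\le\lambda^{-1/2}$ gives (5.2). $\square$

### 5.2. Convergence in $\mathcal H_0$

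The next result is [10, Theorem 5.4]. Part (ii) is printed there with $\lambda\sim m^{-1/2}$, although the sample error bound proved there, of order $\lambda^{-1}m^{-1/2}$, calls for $\lambda\sim m^{-1/4}$. We cover both choices and all exponents between them.

**Theorem 5.2.** *Let Assumptions 1 and 2 hold. Then $\mathbb E\|f_{\mathbf z}-f_\rho\|_0$ is*

(i) *$O\big(m^{-\frac{r-1/2}{3+2r}}\big)$ for $\frac12\le r\le\frac52$ and $\lambda\sim m^{-\frac2{3+2r}}$;*

(ii) *$O(m^{-1/4})$ for $r>\frac52$ and $\lambda\sim m^{-\gamma}$, where $\frac14\le\gamma\le\frac12$.*

**Proof.** By (5.2) and (4.4),

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|_0\le C\big(\lambda^{\min\{(2r-1)/4,\,1\}}+\lambda^{-1}m^{-1/2}\big).
$$

This proves (i), and also (ii) for $\gamma=\frac14$.

For the other exponents we use (4.3) once more. Squaring and adding the equations (4.1) coordinatewise gives $h_k^2(w_k^2+v_k^2)=(\bar b_k+p_k)^2+q_k^2$. Therefore

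$$
\|(w,v)\|\le\|\Sigma^{r-1/2}g\|+D/\mu\le C+D/\mu.
$$

The first inequality in (4.3) becomes $D\le\beta+C\delta+\delta D/\mu$. By the Cauchy–Schwarz inequality, Lemma 3.1 and (4.4), we get $\mathbb ED\le C(m^{-1/2}+(m\lambda)^{-1})$. For $r>\frac52$, (5.2) now yields

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|_0\le C\big(\lambda+\lambda^{-1/2}m^{-1/2}+\lambda^{-3/2}m^{-1}\big).
$$

Each term is $O(m^{-1/4})$ when $\frac14\le\gamma\le\frac12$. $\square$

### 5.3. Convergence in $L^2_{\rho_X}$

The following is [10, Theorem 5.6], except that part (ii) is stated there only for $r>\frac12$. For $r<\frac12$ it gives a faster rate than part (i).

**Theorem 5.3.** *Let Assumptions 1 and 2 hold. Then $\mathbb E\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}$ is*

(i) *$O(m^{-r/4})$ for $0<r\le\frac12$ and $\lambda\sim m^{-1/2}$;*

(ii) *$O\big(m^{-\frac r{3+2r}}\big)$ for $0<r\le2$ and $\lambda\sim m^{-\frac2{3+2r}}$;*

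(iii) *$O(m^{-2/7})$ for $r>2$ and $\lambda\sim m^{-2/7}$.*

**Proof.** By (5.1) and (4.4),

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}\le C\big(\lambda^{\min\{r/2,\,1\}}+\lambda^{-3/4}m^{-1/2}\big).
$$

In case (i) the two terms have orders $m^{-r/4}$ and $m^{-1/8}$, and the first dominates. In cases (ii) and (iii) both terms have the stated order. $\square$

This completes the proof of the main results of [10].

### 5.4. A supplement: faster rates

The rates in [10] are slower than the rate $m^{-r/(1+2r)}$ quoted there for positive semi-definite kernels. The system (4.1) closes this gap when it is combined with a weighted norm, in the manner of [2], and with Minsker's Bernstein inequality [6, Theorem 3.1 and Section 3.2], which we recall.

*Let $\eta_1,\dots,\eta_m$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Suppose that, in operator norm, $\|\eta_1\|\le U$ almost surely and $0<m\|\mathbb E\eta_1^2\|\le V$. If $\tau>0$ and $\tau^2\ge V+U\tau/3$, then*

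$$
\mathbb P\Big(\Big\|\sum_i\eta_i\Big\|>\tau\Big)\le14\,\frac{\operatorname{tr}\mathbb E\eta_1^2}{\|\mathbb E\eta_1^2\|}\exp\Big(-\frac{\tau^2/2}{V+U\tau/3}\Big). \tag{5.4}
$$

**Theorem 5.4.** *Let Assumptions 1 and 2 hold and let $\lambda\sim m^{-\frac2{1+2r}}$. Then*

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}=O\big(m^{-\frac r{1+2r}}\big)\quad\text{for }0<r\le2,
$$

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|_0=O\big(m^{-\frac{r-1/2}{1+2r}}\big)\quad\text{for }\tfrac12\le r\le\tfrac52.
$$

**Proof.** Let $W$ be diagonal with entries $W_k=(\mu/h_k)^{1/2}\le1$, and put $D'=\|(Wp,Wq)\|\le D$. We have $\sqrt{\sigma_k}/h_k\le\lambda^{-1/4}W_k$ and $1/h_k\le\lambda^{-1/2}W_k$. By (5.3), Lemma 5.1 therefore holds with $D'$ in place of $D$, and it suffices to show that $\mathbb ED'=O(m^{-1/2})$.

Let $\bar w_k=\sigma_k\bar b_k/h_k^2$ and $\bar v_k=\mu\bar b_k/h_k^2$. This is the solution of (4.1) with $p=q=0$. Define $\bar p,\bar q$ by (4.2) with $\bar w,\bar v$ in place of $w,v$. They are the centered sample means of

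$$
\big(y-\langle\bar w,\Phi(x)\rangle\big)\Phi(x)\qquad\text{and}\qquad\langle\bar v,\Psi(x)\rangle\Psi(x).
$$

The two inner products have $L^2_{\rho_X}$ norms $\|\Sigma^{1/2}\bar w\|$ and $\|\Sigma^{1/2}\bar v\|$, both at most $\|f_\rho\|_{L^2_{\rho_X}}\le M$. Hence $\mathbb E\|(\bar p,\bar q)\|^2\le5\kappa^2M^2/m$.

Set $e=w-\bar w$ and $d=v-\bar v$. By (4.1), $p_k^2+q_k^2=h_k^2(e_k^2+d_k^2)$, so $\|(W^{-1}e,W^{-1}d)\|=D'/\mu$. By (4.2), $p=\bar p-(A-\Sigma)e$ and $q=\bar q+(B-\Sigma)d$. Consequently

$$
D'\le\|(\bar p,\bar q)\|+\frac\theta\mu D',\qquad\text{where }\theta=\max\{\|W(A-\Sigma)W\|,\|W(B-\Sigma)W\|\}.
$$

Splitting according to whether $\theta\le\mu/2$, we obtain

$$
\mathbb ED'\le2\sqrt5\,\kappa Mm^{-1/2}+\big(\mathbb E[D^2]\big)^{1/2}\,\mathbb P(\theta>\mu/2)^{1/2}. \tag{5.5}
$$

To bound the probability, take $\eta_i=W\xi_iW$ with $\xi_i$ as in Lemma 3.1. If $\xi_1=0$ almost surely, then $A=\Sigma$ and no estimate is needed for $A$. Otherwise,

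$$
\|\eta_1\|\le\kappa^2,\qquad \mathbb E\eta_1^2\preceq\kappa^2W\Sigma W\preceq\kappa^2\mu I,\qquad \operatorname{tr}\mathbb E\eta_1^2\le4\kappa^4.
$$

Moreover $W^2\succeq\mu(1+\kappa^4)^{-1/2}I$, which gives $\|\mathbb E\eta_1^2\|\ge\lambda\|\mathbb E\xi_1^2\|/(1+\kappa^4)$. Since $m\mu\sim m^{2r/(1+2r)}$, for large $m$ we may apply (5.4) with $U=\kappa^2$, $V=m\kappa^2\mu$ and $\tau=m\mu/2$. The same argument applies to $B$, and so

$$
\mathbb P(\theta>\mu/2)=O\big(\lambda^{-1}e^{-m\mu/(10\kappa^2)}\big).
$$

This decays faster than every power of $m$. By (5.5) and (4.4), $\mathbb ED'=O(m^{-1/2})$. $\square$

## 6. Discussions

After the choice of coordinates, the proof of Theorems 5.2 and 5.3 has three steps: a variance computation (Lemma 3.1), the normal equations together with a comparison to $\alpha=0$ (Lemma 4.1), and the solution of a scalar $2\times2$ system (Lemma 5.1). One random quantity, $D$, controls the error in both norms. No tail inequality is used, and the output needs only a second moment. Since (4.4) bounds the second moment of $D$, Theorems 5.2(i) and 5.3 also hold for the root mean square error.

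In our coordinates, the random operator inverted in [10] is $\lambda I+BA$. The product $BA$ is in general not positive, and this is the source of the work in that paper. By keeping the residual as an unknown, we never form the product. We thereby dispense with the second reproducing kernel Hilbert space and the mappings between the two spaces, the convergence theorem for the product, the construction of the inverse with its two norm bounds, and the resolvent expansion behind the $L^2$ rate. The later operator analyses [4,5] aim at sharper, capacity dependent bounds and retain the two spaces and their empirical operators. (For [4] we rely on the account in [5].)

We do not address capacity dependent rates. For bounded outputs and $r\ge\frac12$, the $L^2$ exponent in Theorem 5.4 is the capacity independent case of known rates; see [4] and [5, Corollary 1]. The point of that theorem is that the same two equations reach this exponent for every $0<r\le2$, assuming of the output only that $\mathbb E[y^2]<\infty$.
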